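# Hamiltonian Certification Without Reversing the Target

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard way to certify a Hamiltonian $H$ against a target $H_0$ is to cancel the target by running it backwards. Gao, Ji, Wang, Yu and Zhao asked whether certification becomes harder without this step. We show that it does when the target is a second black box, both boxes run only forward, and time on both is counted.

For $k$-body fermionic Hamiltonians on $n$ modes, with $k$ fixed and bounded coefficients, certification to normalized Frobenius precision $\varepsilon$ takes time $\Theta(1/\varepsilon)$ if the target can be reversed. If it cannot, the optimal time is $n^{k/2}/\varepsilon$ up to a factor $O(\sqrt{\log n})$, for $\varepsilon\le c_k(\log n)^{-3/2}$. For free fermions with bounded single-particle energies and small $\varepsilon$, it is $\Theta(\min\{\varepsilon^{-2},\sqrt n/\varepsilon\})$. Local qubit Hamiltonians, in contrast, can still be certified in time $O(1/\varepsilon)$. For arbitrary $n$-qubit Hamiltonians of norm at most one and small $\varepsilon\ge 2^{-n/4}$, losing the target's inverse raises the time in normalized trace norm from $O(\varepsilon^{-1}\log\varepsilon^{-1})$ to $\Theta(\varepsilon^{-2})$.

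The lower bounds allow ancillas, controlled queries, adaptivity and arbitrarily fast gates. They rest on a matrix of Fourier variables that forward evolution can only increase.

## 1 Introduction

A quantum simulator is useful only if it produces the intended dynamics. Gao, Ji, Wang, Yu and Zhao [GJW+25] formalized the task of checking this as *Hamiltonian certification*. They showed that total evolution time $\Theta(1/\varepsilon)$ is necessary and sufficient to detect a deviation of normalized Frobenius norm $\varepsilon$, whatever the system size.

Their optimal algorithm reverses time in two places. It reverses the device $H$ to run amplitude estimation. It also reverses the target $H_0$, alternating $e^{-\mathrm iHt}$ with $e^{\mathrm iH_0t}$ to simulate $H-H_0$.

The first kind of reversal is now well understood. It is necessary for general Hamiltonians [ACC+26, ELZ26] and unnecessary for local ones [LS25, BCE+26]. Those lower bounds take $H_0=0$, so they say nothing about the second kind, which even the forward-only algorithm of [GJW+25] uses. Their third open problem concerns this step.

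> *What does certification cost when the target cannot be run backwards?*

If the target has a known description and gates are free, then so is its inverse. We therefore give the target as a reference device, as when a new simulator is compared with a trusted one. We count time on the reference, since otherwise one could learn it at no cost.

### 1.1 Main results

**Problem 1 (Certification against a reference).** Let $H$ and $H_0$ be unknown members of a known class of traceless Hamiltonians. Given controlled $e^{-\mathrm iHt}$ and controlled $e^{-\mathrm iH_0t}$ for $t\ge0$, distinguish with probability at least $2/3$ between

- **Accept:** $H=H_0$;
- **Reject:** $\|H-H_0\|_*\ge\varepsilon$,

where $\|\cdot\|_*$ is a given norm. The cost $T$ is the worst-case total duration of all queries.

We call an algorithm for this problem *forward*. An algorithm *with the target's inverse* may also apply controlled $e^{\mathrm iH_0t}$ at cost $t$, but still cannot reverse $H$. Throughout the introduction, $k$ is fixed, $n$ is sufficiently large and $\varepsilon$ is below a small constant.

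**Theorem 1.1 (Main, informal version of Theorems 4.3, 4.4 and 5.3).** *Consider $k$-body fermionic Hamiltonians on $n$ modes with bounded coefficients, in normalized Frobenius norm. With the target's inverse, the optimal time is $\Theta(1/\varepsilon)$. For $\varepsilon\le c_k(\log n)^{-3/2}$, the optimal forward time lies between*
$$\Omega\!\left(\frac{n^{k/2}}{\varepsilon\sqrt{\log n}}\right)\quad\text{and}\quad O\!\left(\frac{n^{k/2}}{\varepsilon}\right).$$

The same bounds hold for number-conserving Hamiltonians (Corollary 5.6). The lower bound is also a trade-off: if $T_H$ is the time spent on $H$ alone, then $T_HT=\Omega(n^k/(\varepsilon^2\log n))$. Keeping $T_H=O(1/\varepsilon)$ therefore takes time nearly $n^k/\varepsilon$ on the reference.

#### 1.1.1 Free fermions and spins

For free fermions our bounds match up to constants. They show that Heisenberg scaling can fail even for quadratic Hamiltonians.

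**Theorem 1.2 (Informal version of Theorems 4.3 and 5.4).** *In normalized Frobenius norm, the optimal forward time for free fermions on $n$ modes with single-particle energies at most one is*
$$\Theta\big(\min\{\varepsilon^{-2},\sqrt n/\varepsilon\}\big).$$
*For $k$-local qubit Hamiltonians with bounded coefficients, it is $\Theta(1/\varepsilon)$.*

#### 1.1.2 Arbitrary Hamiltonians and other norms

**Theorem 1.3 (Informal version of Theorems 4.3, 4.4 and 5.5).** *For traceless $n$-qubit Hamiltonians of operator norm at most one, and each normalized Schatten $p$-norm with $1\le p\le2$, the optimal forward time is $\min\{\varepsilon^{-2},2^{n/2}/\varepsilon\}$ up to a factor $O(\min\{n,\log\varepsilon^{-1}\})$. It is $\Theta(\varepsilon^{-2})$ when $\varepsilon\ge2^{-n/4}$. With the target's inverse, time $O(\varepsilon^{-1}\log\varepsilon^{-1})$ suffices for $p=1$.*

| Class | Norm | With the target's inverse | Forward |
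|---|---|---|---|
| $k$-local qubits | Frobenius | $\Theta(1/\varepsilon)$ [LS25, BCE+26] | $\Theta(1/\varepsilon)$ |
| Free fermions | Frobenius | $\Theta(1/\varepsilon)$ | $\Theta(\min\{\varepsilon^{-2},\sqrt n/\varepsilon\})$ |
| $k$-body fermions | Frobenius | $\Theta(1/\varepsilon)$ | $n^{k/2}/\varepsilon$, up to $O(\sqrt{\log n})$ |
| Norm at most one | Trace | $O(\varepsilon^{-1}\log\varepsilon^{-1})$ | $\Theta(\varepsilon^{-2})$ |
| Norm at most one | Frobenius | $\Theta(\varepsilon^{-2})$ [ACC+26, ELZ26] | $\Theta(\varepsilon^{-2})$ |

*Table 1. Total evolution time under the assumptions of Theorems 1.1–1.3. The last two rows take $\varepsilon\ge2^{-n/4}$. The device $H$ runs only forward in both columns.*

### 1.2 Technical overview

**A coupling hidden by disorder.** We split the system into two halves. The target $H_0=A(x)$ has random coefficients $x$ and acts on each half separately. The device either equals the target or has an additional weak random coupling $\Delta$ between the halves. Reversing the target removes $A(x)$ and exposes $\Delta$. Otherwise $A(x)$ detunes the transitions that $\Delta$ drives, and we must show that no control strategy prevents this.

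**A monotone frequency matrix.** We Fourier transform the algorithm's state in $x$. Schrödinger's equation becomes a transport equation in the dual variables. We arrange these variables into two positive matrices $\Omega_L,\Omega_M$, one for each half. Forward evolution moves each matrix with a positive semidefinite, operator-valued velocity. The logarithm is operator monotone, so transport decreases the potential $-\log\Omega_L-\log\Omega_M$. The amount of this decrease controls the algorithm's sensitivity to $\Delta$.

**Splitting between the halves.** A bound in terms of the largest eigenvalue of $\Omega_L$ would lose a power of $n$, because fermion pairs can condense [Yan62]. We instead charge each transition mainly to the half with the smaller frequency, using the identity
$$1=\frac1{1+(u/v)^{2/3}}+\frac1{1+(v/u)^{2/3}}.$$
The largest eigenvalue then enters only through a logarithm. The main remaining quantity is a second moment, which is bounded for Majorana monomials. It grows polynomially for local Pauli strings, which explains the difference between fermions and spins.

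**Matching algorithms.** We hold the system in a random known state by frequent measurement and interfere the phases produced by the two devices. This compares their energies in that state and needs no cancellation.

### 1.3 Related work

**Certification with a known target.** The closest results are those of Allen, Caro, Chen, Gur and Lowe [ACC+26] and of Escudero Gutiérrez, Lee and Zur [ELZ26]. Following the discrete-query bound of Tang and Wright [TW25], they prove an $\Omega(\min\{\varepsilon^{-2},2^{n/2}/\varepsilon\})$ lower bound in Frobenius norm without reversal of $H$. The first paper also settles all Schatten norms with $p\ge2$. Kale and Kallaugher [KK26] treat the tolerant problem.

The hard instances in these works are diagonal and are compared with the zero target. They cannot give Theorems 1.1 and 1.2 or the trace-norm bound, because those problems are easy for every known target. Commuting pairs $H,H_0$ cannot give them either, since interfering the two forward evolutions then probes $e^{-\mathrm i(H-H_0)t}$ directly.

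**Methods.** Fourier analysis in the unknown parameters, using the positivity of query times, appears in [ACC+26]. A progress function with a correction term for forward evolution appears in [ELZ26]. Our potential is a noncommutative counterpart of these ideas, in the spirit of Kato's positive commutator method [Kat68]. The support argument in Lemma 3.2 is the one used for the Weyl calculus [And69]. The bound on squared Majorana expectations in Lemma 5.2 is known [HO22, ACKK24], and we include a short proof.

**Algorithms.** Our algorithms combine familiar tools. Frequent projection is used for Hamiltonian testing in [KL25], and short-time tests on Bell states in [ST25]. Theorem 4.4 adapts the hypercontractivity argument of [LS25, BCE+26]. The main contribution of this paper is the lower bound.

### 1.4 Discussion

The time bound of [GJW+25], which is independent of system size, cannot be kept if neither device is reversible, even for free fermions. We leave three questions open.

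1. Can the logarithmic gaps in Theorems 1.1 and 1.3 be closed?
2. What is the optimal forward time for $m$-sparse Hamiltonians in trace norm?
3. Our lower bounds also apply to tolerant certification. What is the optimal dependence on the gap between the two thresholds?

## 2 Preliminaries

### 2.1 Notations

We write $\overline{\operatorname{tr}}$ for the normalized trace and $\|A\|_p=(\overline{\operatorname{tr}}|A|^p)^{1/p}$ for the normalized Schatten norm, with $\|A\|_F=\|A\|_2$. The operator norm is $\|A\|$, and the unnormalized Hilbert–Schmidt norm is $\|A\|_{\rm HS}$. The Pauli $p$-norm is the $\ell_p$-norm of the Pauli coefficients. Logarithms are natural. The positive constants $c,C$ are absolute, while $c_k,C_k$ depend only on $k$. Their values may change between occurrences.

The Jordan–Wigner transformation represents the Majorana operators $\gamma_1,\dots,\gamma_{2n}$ of $n$ modes by anticommuting Pauli strings. For $S\subseteq[2n]$, let $\gamma_S=\mathrm i^{\lfloor|S|/2\rfloor}\prod_{a\in S}\gamma_a$, with the factors in increasing order. This is a Hermitian Pauli string up to sign. We use four classes.

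- $\mathcal F_k$ contains the combinations of the $\gamma_S$ with $|S|\in\{2,4,\dots,2k\}$ and coefficients in $[-1,1]$.
- $\mathcal G\subset\mathcal F_1$ contains the operators $\frac12\sum_{a<b}h_{ab}\gamma_{\{a,b\}}$, where the single-particle matrix $h$ is real antisymmetric and $\|h\|\le1$.
- $\mathcal S_k$ contains the combinations of Pauli strings of weight $1,\dots,k$ with coefficients in $[-1,1]$.
- $\mathcal B$ contains the traceless $n$-qubit Hamiltonians with $\|H\|\le1$.

Each class contains $0$ and $\varepsilon Z_1$ for $\varepsilon\le1/2$. Hence the $\Omega(1/\varepsilon)$ lower bound of [GJW+25] applies to all four, with or without inverses.

### 2.2 Model of quantum experiments

An algorithm is a finite adaptive tree of experiments with a finite-dimensional workspace, or a random mixture of such trees. By averaging, it suffices to analyze one tree. Let $T_H\le T$ be its worst-case time on $H$.

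Defer all measurements by writing their outcomes into record registers that are afterwards only read. Cut $[0,T]$ wherever a query starts or ends on some branch, and let finished branches idle. Apart from finitely many oracle-independent unitaries, the state then obeys
$$\mathrm i\,\partial_t\psi=\big(\Pi_0(t)\otimes H_0+\Pi_1(t)\otimes H\big)\psi .$$
Here $\Pi_0,\Pi_1$ are piecewise constant, mutually orthogonal workspace projectors. Put $\Pi=\Pi_0+\Pi_1$.

Let $P$ project onto the accepting records. Let $\xi(t)$ solve the same evolution with final value $\xi(T)=P\psi(T)$. Then
$$\int_0^T\|\Pi_1\psi\|^2dt\le T_H,\qquad\int_0^T\|\Pi_1\xi\|^2dt\le T_H.\tag{1}$$
Indeed, $\Pi_1(t)$ is dominated by the projector onto the records for which a query to $H$ is running at time $t$. That projector commutes with $P$ and with all later evolution. So both integrands are at most the probability that such a query is running.

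### 2.3 Standard facts

**(F1) Random matrices.** For Hermitian $D\times D$ matrices $B_j$ and independent standard Gaussians $g_j$,
$$\mathbb E\Big\|\sum_j g_jB_j\Big\|\le\Big(2\,\big\|\textstyle\sum_j B_j^2\big\|\log 2D\Big)^{1/2}$$
[Tro15]. An $N\times N$ Hermitian or antisymmetric matrix with independent standard Gaussian or sign entries, up to symmetry, has expected norm at most $C\sqrt N$ [Ver18].

It follows that a standard Gaussian combination of distinct Pauli strings in dimension $q$ has expected norm at most $Cq$. Adding the missing strings only increases the expectation, and it produces a Gaussian Hermitian matrix with entry variance $q$.

**(F2) Fourth moments.** If $\mathbb Ef^4\le B(\mathbb Ef^2)^2$, then $\Pr[f^2\ge\mathbb Ef^2/2]\ge1/(4B)$, by the Paley–Zygmund inequality. A multilinear polynomial of degree at most $k$ in independent uniform signs satisfies this with $B=9^k$ [O'D14]. A combination $\Delta$ of Majorana monomials of degree at most $2k$ satisfies $\|\Delta\|_4\le3^k\|\Delta\|_2$ [CL93].

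**(F3) Gaussian states.** For every real antisymmetric $2n\times2n$ matrix $G$ with $\|G\|\le1$, there is a state $\rho$ with $\operatorname{tr}(\rho\gamma_S)=\operatorname{Pf}(G_S)$ for all $S$ of even size [Bra05]. Here $G_S$ is the principal submatrix on $S$.

**(F4) Paley–Wiener theorem.** Let $K\subset\mathbb R^N$ be compact and convex. An entire function $f$ has the form $\int e^{-\mathrm ip\cdot x}\alpha(p)\,dp$, with $\alpha$ smooth and supported in $K$, if and only if
$$|f(x+\mathrm iy)|\le C_j(1+|x+\mathrm iy|)^{-j}\exp\big(\max_{p\in K}p\cdot y\big)$$
for every $j$ [Hör90, Theorem 7.3.1].

## 3 Frequency analysis of forward evolution

**Definition 3.1.** A *coupling pair* consists of Hermitian signed Pauli strings $L_1,\dots,L_D$ and $M_1,\dots,M_D$, where $D\ge2$, with two properties. The products $L_IM_J$ are non-scalar and distinct up to phase. Either every $L_I$ commutes with every $M_J$, or every $L_I$ anticommutes with every $M_J$.

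Set $E_{IJ}=L_IM_J$ in the commuting case and $E_{IJ}=\mathrm iL_IM_J$ otherwise. Let $\mathcal Q$ be the set of non-identity Pauli strings proportional to some $L_IL_{I'}$ or $M_JM_{J'}$, and let $N=|\mathcal Q|$. Define
$$A(x)=\sum_{Q\in\mathcal Q}x_QQ,\qquad\Delta(g)=\sum_{I,J}g_{IJ}E_{IJ}.$$

For $u\in\mathbb R$, $p\in\mathbb R^N$ and a state $\rho$, define Hermitian $D\times D$ matrices
$$\Omega_L(u,p)_{II'}=\overline{\operatorname{tr}}\big[(u+A(p))L_IL_{I'}\big],\qquad\Gamma_L(\rho)_{II'}=\operatorname{tr}(\rho L_IL_{I'}).$$
Define $\Omega_M,\Gamma_M$ in the same way. The matrices $\Gamma_L,\Gamma_M$ are Gram matrices, so they are positive semidefinite.

We use three parameters. The numbers $\lambda,\mu$ are any bounds such that, for all states $\rho,\sigma$,
$$\|\Gamma_L(\rho)\|\le\lambda,\qquad\sum_{I,I'}\Gamma_L(\rho)_{II'}\Gamma_L(\sigma)_{II'}\le\mu D,$$
and likewise for $M$. The third is $r=\mathbb E\big[\|\Omega_L(0,p)\|+\|\Omega_M(0,p)\|\big]$ for a standard Gaussian vector $p$.

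**Derivatives of the state.** Fix a forward algorithm and a real array $g$. Let $\psi(x,t)$ be its state when $H_0=A(x)$ and $H=A(x)+\Delta(g)$. Introduce two index registers $\mathbb C^D$, and put
$$\phi=\sum_{I,J}|I,J\rangle\otimes\partial_{g_{IJ}}\psi,\qquad\chi=\sum_{I,J}\partial^2_{g_{IJ}}\psi,\qquad E=\sum_{I,J}|I,J\rangle\otimes E_{IJ}.$$
Both $\phi$ and $\chi$ vanish at $t=0$. With $\mathsf H=\Pi\otimes A(x)+\Pi_1\otimes\Delta(g)$, they satisfy
$$\mathrm i\,\partial_t\phi=\mathsf H\phi+\Pi_1E\psi,\qquad\mathrm i\,\partial_t\chi=\mathsf H\chi+2\Pi_1E^\dagger\phi.\tag{2}$$
Let $V_L=\sum_I|I\rangle\otimes L_I$ create the first index register, and let $V_M=\sum_J|J\rangle\otimes M_J$ create the second. Up to a phase, $E$ equals both $V_LV_M$ and $V_MV_L$.

**Fourier transform.** Fix $\tau>0$ and consider the compact convex set
$$K_0=\{p:\|\Omega_L(0,p)\|+\|\Omega_M(0,p)\|\le\tau\}.$$
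Take a smooth function $\alpha$ supported in $K_0$ with $\|\alpha\|_{L^2}=1$. Define
$$a(x)=(2\pi)^{-N/2}\!\int e^{-\mathrm ip\cdot x}\alpha(p)\,dp,\qquad\hat f(p)=(2\pi)^{-N/2}\!\int e^{\mathrm ip\cdot x}a(x)f(x)\,dx .$$
By Plancherel's theorem, $L^2$ inner products of hatted vectors are averages over $x$ with density $|a|^2$.

Below, $\Omega_L$ without arguments means $\Omega_L(2\tau+t,p)$ acting on the first index register. Likewise $\Omega_M$ acts on the second. Put
$$R=3\tau+\lambda T,\qquad\beta=D(3\tau+\mu T),\qquad\ell=\log(R/\tau)>1.$$
The next three lemmas are proved in Appendix A.

**Lemma 3.2 (Frequency support).** *The functions $\hat\psi,\hat\phi$ are smooth and compactly supported in $p$. On their supports,*
$$\tau\preceq\Omega_L,\Omega_M\preceq R,\qquad V_L^\dagger\Omega_LV_L\preceq\beta,\qquad V_M^\dagger\Omega_MV_M\preceq\beta.\tag{3}$$

Where (3) holds, define the potential and the dissipation by
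$$w=2\log R-\log\Omega_L-\log\Omega_M\succeq0,$$
$$\mathcal D(v)=\int_0^\infty\Big(\|V_L^\dagger(\Omega_L+s)^{-1}v\|^2+\|V_M^\dagger(\Omega_M+s)^{-1}v\|^2\Big)ds .$$

**Lemma 3.3 (Dissipation).** *Let $\mathcal D_{\rm tot}=\int_0^T\!\!\int\mathcal D(\Pi\hat\phi)\,dp\,dt$. Then*
$$\mathcal D_{\rm tot}\le2\int_0^T\|E^\dagger w\Pi\hat\phi\|_{L^2}\,\|\Pi_1\hat\psi\|_{L^2}\,dt .$$

**Lemma 3.4 (Splitting).** *There is an absolute constant $C_0$ such that, whenever (3) holds, every vector $v$ satisfies*
$$\|E^\dagger v\|\le C_0\sqrt{\beta\,\mathcal D(v)},\qquad\|E^\dagger wv\|\le C_0\,\ell\sqrt{\beta\,\mathcal D(v)} .$$

Together these lemmas give the estimate behind all our lower bounds. Write $\operatorname{acc}(H,H_0)$ for the acceptance probability.

**Theorem 3.5.** *Fix a coupling pair and $\tau,\delta>0$. Let $A=A(x)$ and $\Delta=\Delta(g)$ have independent centered Gaussian coefficients, with standard deviation $10^5r/\tau$ for each $x_Q$ and $\delta/D$ for each $g_{IJ}$. Every forward algorithm satisfies*
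$$\big|\mathbb E\operatorname{acc}(A+\Delta,A)-\mathbb E\operatorname{acc}(A,A)\big|\le\frac1{50}+\frac{C\delta^2\,T_H(\tau+\mu T)}{D}\log\Big(3+\frac{\lambda T}{\tau}\Big).$$

*Proof.* First draw $x$ with density $|a|^2$, and fix $g$. Lemmas 3.3 and 3.4, Cauchy–Schwarz and (1) give
$$\mathcal D_{\rm tot}\le2C_0\ell\sqrt{\beta\,\mathcal D_{\rm tot}\,T_H}.$$
Since $\mathcal D_{\rm tot}$ is finite by Lemma 3.2, we get $\mathcal D_{\rm tot}\le4C_0^2\ell^2\beta T_H$. The first inequality of Lemma 3.4 now yields
$$\Big(\int_0^T\mathbb E_x\|E^\dagger\Pi\phi\|^2dt\Big)^{1/2}\le2C_0^2\ell\beta\sqrt{T_H}.\tag{4}$$

By (2),
$$\|\phi(T)\|^2\le2\int_0^T\|\Pi_1\psi\|\,\|E^\dagger\Pi\phi\|\,dt,\qquad|\langle\xi(T),\chi(T)\rangle|\le2\int_0^T\|\Pi_1\xi\|\,\|E^\dagger\Pi\phi\|\,dt .$$
By (1) and (4), each right-hand side has expectation at most $4C_0^2\ell\beta T_H$.

The function $F(g)=\mathbb E_x\|P\psi(T)\|^2$ is smooth with bounded derivatives. At every $g$, its Laplacian satisfies
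$$|\nabla^2F(g)|=\Big|\mathbb E_x\big[2\|P\phi(T)\|^2+2\operatorname{Re}\langle\xi(T),\chi(T)\rangle\big]\Big|\le16C_0^2\ell\beta T_H .$$
For a standard Gaussian array $G$, the heat equation gives $\frac d{du}\mathbb EF(\sqrt uG)=\frac12\mathbb E\nabla^2F(\sqrt uG)$. Integrating up to $u=\delta^2/D^2$ gives
$$|\mathbb EF(\delta G/D)-F(0)|\le8C_0^2\ell\beta T_H\,\delta^2/D^2 .$$
This is the second term in the theorem.

It remains to choose $\alpha$. Let $\alpha_0$ be the square root of the centered Gaussian density with standard deviation $\nu=\tau/(2\cdot10^5r)$ in each coordinate. Its transform $a_0$ has $|a_0|^2$ Gaussian with standard deviation $1/(2\nu)$, which is the law of $x$ in the statement.

By Markov's inequality, $\alpha_0^2$ has mass at most $\nu r/\tau=5\cdot10^{-6}$ outside the interior of $K_0$. Truncating smoothly and normalizing gives an admissible $\alpha$ with $\|\alpha-\alpha_0\|_{L^2}\le1/100$. The densities $|a|^2$ and $|a_0|^2$ are then within total variation distance $1/100$. Changing the prior in both expectations costs at most $1/50$. ∎

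## 4 Certification algorithms

In this section $\Delta=H-H_0$. None of the algorithms ever rejects when $\Delta=0$. The proofs are in Appendix B.

### 4.1 Forward certification

**Proposition 4.1 (Energy test).** *Let $H,H_0$ belong to one of the four classes. For a known state $\rho$ and $b>0$, there is a forward test of time at most $4/b$ that rejects with probability at least $1/5$ whenever $|\operatorname{tr}(\rho\Delta)|\ge b$.*

**Proposition 4.2 (Random probes).** *For each of $\mathcal S_k,\mathcal F_k,\mathcal B$, there is a distribution over states $\rho$ such that every difference $\Delta$ of two members satisfies*
$$\Pr\big[|\operatorname{tr}(\rho\Delta)|\ge c_k\|\Delta\|_F/W\big]\ge c_k .$$
*Here $W=1$, $n^{k/2}$ and $2^{n/2}$, respectively. For $\mathcal B$ the constants are absolute.*

**Theorem 4.3.** *For $0<\varepsilon\le1/2$, Problem 1 in normalized Frobenius norm has forward algorithms of time*

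- *$O_k(1/\varepsilon)$ for $\mathcal S_k$;*
- *$O_k(n^{k/2}/\varepsilon)$ for $\mathcal F_k$;*
- *$O(\min\{\varepsilon^{-2},\sqrt n/\varepsilon\})$ for $\mathcal G$;*
- *$O(\min\{\varepsilon^{-2},2^{n/2}/\varepsilon\})$ for $\mathcal B$.*

*The same bounds hold in $\|\cdot\|_p$ for $1\le p\le2$.*

### 4.2 Certification with the target's inverse

**Theorem 4.4.** *Let $0<\varepsilon\le1/2$. With the target's inverse, time $O_k(1/\varepsilon)$ suffices for $\mathcal F_k$ in normalized Frobenius norm. Time $O(\varepsilon^{-1}\log\varepsilon^{-1})$ suffices for $\mathcal B$ in normalized trace norm, and this improves to $O(1/\varepsilon)$ under the promise $\|H-H_0\|=O(\varepsilon)$.*

## 5 Lower bounds

### 5.1 Hard instances

Call the ensemble of Theorem 3.5 *valid* if, with probability at least $0.95$, the pair $(A+\Delta,A)$ is a Reject instance within the given class.

**Corollary 5.1.** *If the ensemble is valid, every forward algorithm for Problem 1 satisfies*
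$$T_H(\tau+\mu T)\log(3+\lambda T/\tau)\ge cD/\delta^2 .$$

*Proof.* The two expectations in Theorem 3.5 differ by at least $0.95\cdot\frac23-(\frac13+0.05)=\frac14$. ∎

The variable $D^2\|\Delta\|_F^2/\delta^2$ is chi-squared with $D^2$ degrees of freedom. So for $D\ge20$, Chebyshev's inequality gives
$$\Pr\big[\delta/2\le\|\Delta\|_F\le2\delta\big]\ge0.99.\tag{5}$$

We use two coupling pairs.

- The *Majorana pair of degree $k$* consists of the monomials of degree $k$ in $\gamma_1,\dots,\gamma_n$ and those in $\gamma_{n+1},\dots,\gamma_{2n}$. Here $D=\binom nk$.
- The *Pauli pair* consists of all non-identity Pauli strings on each of two disjoint blocks of $\lfloor n/2\rfloor$ qubits. Here $D=q^2-1$, where $q=2^{\lfloor n/2\rfloor}$.

**Lemma 5.2.** *For sufficiently large $n$, these pairs have the following parameters.*

1. *The Majorana pair of degree $k$ has $\lambda\le D$, $\mu\le C_k$ and $r\le C\sqrt{D\log D}$.*
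2. *For $k=1$, moreover, $\lambda\le2$ and $r\le C\sqrt n$.*
3. *The Pauli pair has $\lambda\le q$, $\mu\le3$ and $r\le Cq$.*

The proof is in Appendix C.

### 5.2 Fermionic Hamiltonians

**Theorem 5.3.** *Fix $k\ge1$. For sufficiently large $n$ and $0<\varepsilon\le c_k(\log n)^{-3/2}$, every forward algorithm for $\mathcal F_k$ in normalized Frobenius norm satisfies*
$$T^2\ge T_HT\ge\frac{c_k\,n^k}{\varepsilon^2\log n}.$$

*Proof.* Use the Majorana pair of degree $k$ with $\delta=2\varepsilon$. By Corollary 5.1 and Lemma 5.2, there is $b_k>0$ such that every $\tau\ge T$ giving a valid ensemble satisfies
$$T_H\tau\ge2\tau_0^2,\qquad\text{where }\tau_0=\frac{b_k}\varepsilon\sqrt{\frac D{\log n}}.\tag{6}$$

Choose $\tau=\max\{T,\tau_0\}$. We check validity. All terms of $A$ and $\Delta$ have even degree between $2$ and $2k$. By (5), with probability at least $0.99$ we have $\|\Delta\|_F\ge\varepsilon$ and every coefficient of $\Delta$ has magnitude at most $4\varepsilon\le1/2$.

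Each $x_Q$ has standard deviation at most $10^5r/\tau_0\le C_k\varepsilon\log n$. There are at most $2D^2$ of them, so with probability at least $0.99$ they all have magnitude at most $C_k\varepsilon(\log n)^{3/2}\le1/2$.

Thus (6) holds. If $T<\tau_0$, then $T_H\tau<\tau_0^2$, a contradiction. Hence $\tau=T$, and (6) is the claim. ∎

**Theorem 5.4.** *For sufficiently large $n$ and $0<\varepsilon\le1/24$, every forward algorithm for $\mathcal G$ in normalized Frobenius norm has*
$$T=\Omega\big(\min\{\varepsilon^{-2},\sqrt n/\varepsilon\}\big).$$

*Proof.* Use the Majorana pair of degree one, with $\delta=2\varepsilon$ and $\tau=\max\{T,C_1n\}$. By (F1), the single-particle matrix of $A$ has expected norm at most $Cr\sqrt n/\tau\le Cn/\tau$. For a large constant $C_1$, its norm is at most $1/2$ with probability at least $0.99$.

On the event (5), the single-particle matrix of $\Delta$ has Hilbert–Schmidt norm $\sqrt8\,\|\Delta\|_F\le1/2$. So the ensemble is valid, and Corollary 5.1 gives $T\max\{T,C_1n\}\ge cn/\varepsilon^2$. ∎

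### 5.3 Arbitrary Hamiltonians and extensions

**Theorem 5.5.** *Let $1\le p\le2$. For sufficiently large $n$ and $0<\varepsilon\le c$, every forward algorithm for $\mathcal B$ in $\|\cdot\|_p$ has*
$$T=\Omega\Big(\frac{\min\{\varepsilon^{-2},2^{n/2}/\varepsilon\}}{\ell_*}\Big),\qquad\ell_*=\log\big(3+2^{-n/2}\min\{\varepsilon^{-2},2^n\}\big).$$
*This holds even under the promise $\|H-H_0\|\le C\varepsilon$, for a sufficiently large absolute constant $C$.*

*Proof.* Use the Pauli pair with $\tau=\max\{T,C_1D\}$. By (F1), $\mathbb E\|A\|\le Crq/\tau\le CD/\tau$. So for a large constant $C_1$, we have $\|A\|\le1/2$ with probability at least $0.99$.

Also $\mathbb E\|\Delta\|\le C\delta q^2/D$, so $\|\Delta\|\le C_2\delta$ with probability at least $0.99$. Set $\delta=4C_2\varepsilon$. When (5) also holds,
$$\|\Delta\|_p\ge\|\Delta\|_1\ge\|\Delta\|_F^2/\|\Delta\|\ge\varepsilon,\qquad\|\Delta\|\le4C_2^2\varepsilon\le1/2 .$$
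The ensemble is therefore valid and satisfies the promise.

We may assume $T\le\varepsilon^{-2}$. Then $T/\tau\le\min\{1,\varepsilon^{-2}/D\}$, so $\log(3+qT/\tau)=O(\ell_*)$. Corollary 5.1 gives $T\max\{T,C_1D\}\ge cD/(\varepsilon^2\ell_*)$. The claim follows because $D=\Theta(2^n)$. ∎

**Corollary 5.6.** *Assume the conditions of Theorem 5.3, with $c_k$ decreased if necessary.*

1. *Its lower bound holds for the number-conserving members of $\mathcal F_k$.*
2. *Let $m=\Theta(n^{2k})$ be the number of allowed terms, and let $1\le p\le2$. In Pauli $p$-norm, the optimal forward time for $\mathcal F_k$ is $m^{1/p-1/4}/\varepsilon$, up to a factor $O_k(\sqrt{\log n})$.*

For comparison, [GJW+25] achieve $O(m^{1/p-1/2}/\varepsilon)$ in Pauli $p$-norm with reversal. The proof of the corollary is in Appendix C.

## A Deferred proofs of the frequency analysis

*Proof of Lemma 3.2.* Let $K=\{(\operatorname{tr}\rho Q)_{Q\in\mathcal Q}:\rho\text{ a state}\}$. This set is compact and convex, and
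$$\max_{p\in K}p\cdot y=\lambda_{\max}(A(y))\ge0 .$$

The state $\psi$ is entire in $(x,g)$. At $(x+\mathrm iy,g+\mathrm ig')$, the Hermitian part of the generator $-\mathrm i\mathsf H$ is $\Pi\otimes A(y)+\Pi_1\otimes\Delta(g')$. Hence
$$\|\psi(t)\|\le\exp\big(t\lambda_{\max}(A(y))+t\|\Delta(g')\|\big).$$
At real $g$, Cauchy's estimate then bounds $\|\phi(t)\|$ by $e^{t\lambda_{\max}(A(y))}$ times a constant independent of $x,y$. Apply (F4) first to $a$ and then to the components of $a\psi$ and $a\phi$. It shows that $\hat\psi,\hat\phi$ are smooth and supported in $K_0+tK$.

At any point of this set there are $p_0\in K_0$ and a state $\rho$ with
$$\Omega_L=2\tau+\Omega_L(0,p_0)+t\Gamma_L(\rho).$$
Therefore $\tau\preceq\Omega_L\preceq3\tau+T\Gamma_L(\rho)\preceq R$.

Finally, $V_L^\dagger V_L=D$, and every state $\sigma$ satisfies
$$\operatorname{tr}\big(\sigma V_L^\dagger\Gamma_L(\rho)V_L\big)=\sum_{I,I'}\Gamma_L(\rho)_{II'}\Gamma_L(\sigma)_{II'}\le\mu D .$$
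So $V_L^\dagger\Omega_LV_L\preceq\beta$. The argument for $M$ is the same. ∎

*Proof of Lemma 3.3.* Multiplication by $x_Q$ becomes $-\mathrm i\partial_Q$, where $\partial_Q=\partial/\partial p_Q$. So (2) becomes
$$\partial_t\hat\phi=-\sum_Q\Pi Q\,\partial_Q\hat\phi-\mathrm i\Pi_1\Delta(g)\hat\phi-\mathrm i\Pi_1E\hat\psi .$$

Let $\mathcal E(t)=\int\langle\hat\phi,w\hat\phi\rangle\,dp$. The weight $w$ is smooth near the support of $\hat\phi$ and acts only on the index registers. It thus commutes with $Q$, $\Delta(g)$, the projectors and the algorithm's gates. In particular, gates do not change $\mathcal E$. Between gates, integration by parts gives
$$\mathcal E'=\int\Big\langle\hat\phi,\Big(\partial_tw+\sum_Q\partial_Qw\otimes\Pi Q\Big)\hat\phi\Big\rangle dp+2\operatorname{Re}\int\langle w\hat\phi,-\mathrm i\Pi_1E\hat\psi\rangle\,dp.\tag{7}$$

By definition, $\partial_t\Omega_L=\mathbb 1$ and
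$$\sum_Q\partial_Q\Omega_L\otimes Q=\sum_{I\ne I'}|I\rangle\langle I'|\otimes L_IL_{I'}=V_LV_L^\dagger-\mathbb 1 .$$
Consequently,
$$\partial_t\Omega_L+\sum_Q\partial_Q\Omega_L\otimes\Pi Q=(\mathbb 1-\Pi)+\Pi V_LV_L^\dagger\succeq\Pi V_LV_L^\dagger.\tag{8}$$
This inequality requires both devices to run forward.

For a positive definite matrix, $\partial\log\Omega=\int_0^\infty(\Omega+s)^{-1}(\partial\Omega)(\Omega+s)^{-1}ds$. Combining this formula with (8) and its analogue for $M$, the first integral in (7) is at most $-\int\mathcal D(\Pi\hat\phi)\,dp$.

Since $\Pi_1=\Pi\Pi_1$, the second term in (7) is at most $2\|E^\dagger w\Pi\hat\phi\|_{L^2}\|\Pi_1\hat\psi\|_{L^2}$. Integrate over $t$, using $\mathcal E(0)=0$ and $\mathcal E(T)\ge0$. ∎

*Proof of Lemma 3.4.* On $\mathbb C\setminus(-\infty,0]$, define
$$f_0(z)=\frac1{1+z^{2/3}},\qquad f_1(z)=f_0(z)\log z .$$
Because $|\arg z^{2/3}|\le2\pi/3$, we have $|1+z^{2/3}|\ge(1+|z|^{2/3})/2$. Both functions extend continuously to each side of the negative axis. Both are bounded in modulus by
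$$\frac{C(1+|\log|z||)}{1+|z|^{2/3}} .$$
Cauchy's formula on a keyhole contour therefore gives, for $z>0$,
$$f_j(z)=\int_0^\infty\frac{\kappa_j(s)}{z+s}\,ds,\qquad\kappa_j(s)=-\frac1\pi\operatorname{Im}f_j(-s+\mathrm i0).$$
The same bound shows that $\kappa_j\in L^2(0,\infty)$. After rescaling, for $u,u'>0$,
$$f_j(u/u')=\int_0^\infty\frac{\kappa_j(s/u')}{u+s}\,ds,\qquad\int_0^\infty\kappa_j(s/u')^2ds=u'\|\kappa_j\|_{L^2}^2.\tag{9}$$

The matrices $\Omega_L,\Omega_M$ commute. Put $Z=\Omega_L\Omega_M^{-1}$. Let $b$ be a bounded real function on $[\tau,R]$, and let $\eta$ be a unit vector. Since $V_L^\dagger$ commutes with $\Omega_M$, the first identity in (9) gives
$$\langle\eta,V_M^\dagger V_L^\dagger\,b(\Omega_M)f_j(Z)v\rangle=\int_0^\infty\big\langle b(\Omega_M)\kappa_j(s\Omega_M^{-1})V_M\eta,\;V_L^\dagger(\Omega_L+s)^{-1}v\big\rangle\,ds .$$
By the second identity in (9), the squared norm of the left vector integrates to at most
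$$\|b\|_\infty^2\|\kappa_j\|_{L^2}^2\,\langle\eta,V_M^\dagger\Omega_MV_M\eta\rangle\le C\|b\|_\infty^2\beta .$$
The squared norm of the right vector integrates to at most $\mathcal D(v)$. Cauchy–Schwarz yields
$$\|E^\dagger b(\Omega_M)f_j(Z)v\|\le C\|b\|_\infty\sqrt{\beta\,\mathcal D(v)}.\tag{10}$$
Up to a phase, $E^\dagger$ also equals $V_L^\dagger V_M^\dagger$. Hence (10) holds for $b(\Omega_L)f_j(Z^{-1})$ as well.

Now apply these bounds term by term to the identities
$$\mathbb 1=f_0(Z)+f_0(Z^{-1}),$$
$$w=2\log(R\Omega_M^{-1})f_0(Z)-f_1(Z)+2\log(R\Omega_L^{-1})f_0(Z^{-1})-f_1(Z^{-1}).$$
The two logarithmic prefactors have norm at most $2\ell$ by (3), which proves both inequalities. ∎

## B Deferred proofs of the certification algorithms

All tests use a control qubit prepared in $|+\rangle$ and reject if it is finally measured in $|-\rangle$. In the *Bell test* of unitaries $U,U'$, the control selects which of them acts on half of a maximally entangled state. This test rejects with probability
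$$\tfrac14\|U-U'\|_F^2=\tfrac12\big(1-\operatorname{Re}\overline{\operatorname{tr}}\,U^\dagger U'\big).$$
We also use the following bound. If $t$ is uniform on $[0,2/b]$ and $|e|\ge b$, then
$$\mathbb E\sin^2(et/2)=\frac12-\frac{\sin(2e/b)}{4e/b}\ge\frac14.\tag{11}$$

*Proof of Proposition 4.1.* Prepare a purification $v$ of $\rho$ and draw $t$ uniformly from $[0,2/b]$. Repeat the following step $j$ times. Apply $e^{-\mathrm iHt/j}$ or $e^{-\mathrm iH_0t/j}$ according to the control, then measure the projector onto $v$, and accept at once if the projection fails. After the last step, measure the control.

If $H=H_0$, the control stays in $|+\rangle$. In general,
$$\langle v,e^{-\mathrm iHt/j}v\rangle^j\to e^{-\mathrm it\operatorname{tr}\rho H}\qquad(j\to\infty),$$
uniformly over $t$ and the class, which is bounded. The rejection probability therefore tends to $\mathbb E\sin^2(t\operatorname{tr}(\rho\Delta)/2)$. Take $j$ large and apply (11). The total time is $2t\le4/b$. ∎

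*Proof of Proposition 4.2.* For $\mathcal S_k$, take a product state with independent uniform Bloch vectors $(\pm1,\pm1,\pm1)/\sqrt3$. Then $\operatorname{tr}(\rho\Delta)$ is multilinear of degree at most $k$ in the signs. Its second moment is at least $3^{-k}\|\Delta\|_F^2$, so (F2) applies.

For $\mathcal F_k$, write $\Delta=\sum_S\Delta_S\gamma_S$. Let $G$ be antisymmetric with independent uniform signs above the diagonal. By (F1), we can choose $B=B(k)\ge1$ with $\Pr[\|G\|>B\sqrt n]\le9^{-k}/8$. Outside this event, let $\rho$ be the state that (F3) assigns to $G/(B\sqrt n)$. On the event, choose $\rho$ arbitrarily.

Outside the event, $\operatorname{tr}(\rho\Delta)$ equals
$$f(G)=\sum_S\Delta_S(B\sqrt n)^{-|S|/2}\operatorname{Pf}(G_S).$$
Distinct matchings give distinct multilinear monomials of degree at most $k$. Hence $\mathbb Ef^2\ge(B^2n)^{-k}\|\Delta\|_F^2$. Apply (F2) and subtract the probability of the exceptional event.

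For $\mathcal B$, take a Haar-random pure state in dimension $d=2^n$. As $\Delta$ is traceless, the second and fourth moments of its energy are
$$\frac{\operatorname{tr}\Delta^2}{d(d+1)}=\frac{\|\Delta\|_F^2}{d+1}\qquad\text{and}\qquad\frac{3(\operatorname{tr}\Delta^2)^2+6\operatorname{tr}\Delta^4}{d(d+1)(d+2)(d+3)} .$$
The fourth moment is at most nine times the square of the second, so (F2) applies again. ∎

*Proof of Theorem 4.3.* Repeating the energy test on a constant number of random probes takes time $O_k(W/\varepsilon)$. Since $\mathcal G\subset\mathcal F_1$ and $\|\Delta\|_p\le\|\Delta\|_F$ for $p\le2$, only the two $O(\varepsilon^{-2})$ bounds remain.

For Hermitian matrices $X,Y$ of norm at most one,
$$\|e^{-\mathrm iX}-e^{-\mathrm iY}\|_{\rm HS}\ge\sin(1)\,\|X-Y\|_{\rm HS}.\tag{12}$$
To see this, take matrix elements between eigenvectors of $X$ and of $Y$, and use the corresponding scalar inequality.

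Apply the Bell test to $U=e^{-\mathrm iH}$ and $U_0=e^{-\mathrm iH_0}$. For $\mathcal B$, (12) shows that it rejects a Reject instance with probability $\Omega(\varepsilon^2)$.

For $\mathcal G$, conjugation by $U$ rotates the Majorana operators: $U^\dagger\gamma_aU=\sum_b(e^h)_{ab}\gamma_b$. So conjugation by $U_0^\dagger U$ induces a rotation $O\in SO(2n)$ with
$$\|O-\mathbb 1\|_{\rm HS}^2=\|e^h-e^{h_0}\|_{\rm HS}^2\ge8\sin^2(1)\,\|\Delta\|_F^2,$$
by (12). Let $e^{\pm\mathrm i\theta_j}$ be the eigenvalues of $O$. On the full operator algebra, the conjugation acts as the direct sum of the exterior powers of $O$. Taking its trace gives $|\operatorname{tr}U_0^\dagger U|^2=\det(\mathbb 1+O)$. Therefore
$$|\overline{\operatorname{tr}}\,U_0^\dagger U|^2=\prod_{j=1}^n\cos^2(\theta_j/2)\le e^{-\|O-\mathbb 1\|_{\rm HS}^2/8}\le e^{-\sin^2(1)\|\Delta\|_F^2}.$$
The rejection probability is again $\Omega(\varepsilon^2)$. In both cases, $O(\varepsilon^{-2})$ repetitions suffice. ∎

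*Proof of Theorem 4.4.* The product $(e^{\mathrm iH_0t/j}e^{-\mathrm iHt/j})^j$ costs time $2t$ and approximates $e^{-\mathrm i\Delta t}$ arbitrarily well. It equals the identity when $\Delta=0$.

Let $\mathsf{Test}(b)$ be the Bell test of this product against the identity, with $t$ uniform on $[0,2/b]$. Let $e$ be a uniformly random eigenvalue of $\Delta$. By (11), the test rejects with probability at least $\frac14\Pr[|e|\ge b]$, up to an arbitrarily small error.

For $\mathcal F_k$, (F2) gives $\Pr[|e|\ge\varepsilon/\sqrt2]\ge81^{-k}/4$ on Reject instances. So $O_k(1)$ runs of $\mathsf{Test}(\varepsilon/\sqrt2)$ suffice.

For the trace norm, put $b_j=2^{j-1}\varepsilon$ for $j\ge0$. On Reject instances,
$$\varepsilon\le\mathbb E|e|\le\frac\varepsilon2+\frac\varepsilon2\sum_{j\ge0}2^j\Pr[|e|\ge b_j],$$
so the sum is at least one. Run $\mathsf{Test}(b_j)$ independently $8\cdot2^j$ times for each $j$ with $b_j\le2$. The probability that no run rejects is at most $e^{-2}$, up to the approximation error.

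Each level costs $O(1/\varepsilon)$, and there are $O(\log\varepsilon^{-1})$ levels. If $\|\Delta\|=O(\varepsilon)$, only the first $O(1)$ levels are needed. ∎

## C Deferred proofs of the lower bounds

*Proof of Lemma 5.2.* By symmetry, it suffices to treat the family $L$.

(1) We have $\|\Gamma_L\|\le\operatorname{tr}\Gamma_L=D$. Write $\Omega_L(0,p)=\sum_Qp_QB_Q$. For fixed $I$, the products $L_IL_{I'}$ are distinct up to phase. So each Hermitian matrix $B_Q$ has at most one nonzero entry per row, of modulus one, and $\sum_QB_Q^2=(D-1)\mathbb 1$. The bound on $r$ follows from (F1).

To bound $\mu$, we first show that every state satisfies
$$m_j(\rho):=\sum_{S\subseteq[n],\,|S|=2j}(\operatorname{tr}\rho\gamma_S)^2\le C_kn^j\qquad(0\le j\le k).\tag{13}$$
The operators $z_a=\gamma_a\otimes\gamma_a$, for $a\in[n]$, are commuting Hermitian involutions. Their elementary symmetric polynomials $e_s$ satisfy
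$$e_s=(-1)^{\lfloor s/2\rfloor}\sum_{|S|=s}\gamma_S\otimes\gamma_S,\qquad e_1e_s=(s+1)e_{s+1}+(n-s+1)e_{s-1}.$$
By the recurrence, $s!\,n^{-s/2}e_s$ is a monic polynomial of degree $s$ in $y=e_1/\sqrt n$. Its coefficients are bounded in terms of $s$ alone.

Choose $s\in\{2k,2k+2\}$ with $s\equiv2\pmod4$. This polynomial is at least $y^s/2-C_k$. In the state $\rho\otimes\rho$, its expectation is nonpositive, because $\mathbb Ee_s=-m_{s/2}(\rho)$. Hence $\mathbb Ey^s\le C_k$, and all lower moments are bounded too. Thus $m_j(\rho)=|\mathbb Ee_{2j}|\le C_kn^j$, which is (13).

A set of size $2j$ is the symmetric difference of $\binom{2j}j\binom{n-2j}{k-j}$ ordered pairs of $k$-sets. Therefore
$$\|\Gamma_L(\rho)\|_{\rm HS}^2=\sum_{j=0}^k\binom{2j}j\binom{n-2j}{k-j}m_j(\rho)\le C_kD .$$
Cauchy–Schwarz gives $\mu\le C_k$.

(2) For $k=1$, the matrix $\Gamma_L-\mathbb 1$ is imaginary and antisymmetric, so its spectrum is symmetric about zero. Since $\Gamma_L\succeq0$, we get $\|\Gamma_L\|\le2$. The matrix $\mathrm i\Omega_L(0,p)$ is a real antisymmetric Gaussian matrix, so (F1) bounds $r$.

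(3) Let $\rho_L$ be the reduced state on the first block, and let $A_L(p)$ be the part of $A(p)$ on that block. In the Pauli basis, $\Gamma_L(\rho)$ and $\Omega_L(0,p)$ are compressions of right multiplication by $q\rho_L$ and by $A_L(p)$. This gives $\lambda\le q$ and, by (F1), $r\le Cq$.

Finally, $\sum_IL_I\otimes L_I=q\,\mathrm{SWAP}-\mathbb 1$. Hence
$$\sum_{I,I'}\Gamma_L(\rho)_{II'}\Gamma_L(\sigma)_{II'}=\operatorname{tr}\big[(\rho_L\otimes\sigma_L)(q\,\mathrm{SWAP}-\mathbb 1)^2\big]\le(q+1)^2\le3D .\qquad∎$$

*Proof of Corollary 5.6.* (1) We reduce the unrestricted problem on $n$ modes to the number-conserving problem on $2n$ modes. An odd number of modes is handled by leaving one idle.

Replace each $\gamma_a$ by $f_a+f_a^\dagger$, where $f_a$ annihilates mode $a$. Up to a fixed unitary, this maps $H$ to $H\otimes\mathbb 1$. Average the result under conjugation by $e^{2\pi\mathrm ij\hat N/(2k+1)}$ for $j=0,\dots,2k$, where $\hat N$ is the number operator. The average $\widetilde H$ conserves particle number. Different sets $S$ contribute to disjoint sets of monomials, each with weight at most one in modulus, so $\widetilde H\in\mathcal F_k$.

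A monomial of degree $2j$ expands into $4^j$ orthogonal products of equal norm, and $\binom{2j}j$ of them survive the average. Hence $\|\widetilde H-\widetilde H_0\|_F\ge2^{-k}\|H-H_0\|_F$. A product formula simulates controlled forward evolution under $\widetilde H$ to any accuracy, using forward evolution under $H$ for the same total time. The same holds for $H_0$, so Theorem 5.3 applies.

(2) Pauli $p$-distance $\varepsilon$ implies Frobenius distance at least $m^{1/2-1/p}\varepsilon$. Theorem 4.3 then gives the upper bound.

For the lower bound, use the Majorana pair with $\delta=2\varepsilon D^{1-2/p}\le2\varepsilon$. For large $D$, Chebyshev's inequality shows that the Pauli $1$-norm of $\Delta$ is at least $\delta D/2$ with probability at least $0.99$. Hölder's inequality then bounds its Pauli $p$-norm below by $\delta D^{2/p-1}/2=\varepsilon$. The proof of Theorem 5.3, with $\delta/2$ in place of $\varepsilon$, gives
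$$T\ge\frac{c_k\sqrt D}{\delta\sqrt{\log n}}=\Omega_k\!\left(\frac{m^{1/p-1/4}}{\varepsilon\sqrt{\log n}}\right).\qquad∎$$
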